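\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{cor}[Thm]{Corollary}
\newtheorem{lemma}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{cond}[Thm]{Condition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\Oa}{\mathcal{O}_{\lessapprox}}
\newcommand{\Op}{\mathcal{O}_{\prec}}
\allowdisplaybreaks

\title[Mesoscopic CLT for correlated random matrices]{CLT for LES of correlated non-Hermitian random matrices on mesoscopic scales, in the bulk and at the edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a fixed number of $n\times n$ random matrices. Each has i.i.d.\ entries $n^{-1/2}\chi$, where $\chi$ is centered, has unit variance and bounded moments of all orders, and either is real or satisfies $\E\chi^2=0$. Entries in the same position of different matrices may be coupled in an arbitrary, $n$-dependent way. We prove a joint central limit theorem, with a polynomial rate, for the \textit{Linear Eigenvalue Statistics} (LESs) of these matrices. The test functions are compactly supported $W^{2,p}$ functions, $p>1$, rescaled to any scales between $n^{-1/2+\delta}$ and $1$ and placed anywhere, including at the spectral edge and on the real axis. The covariance is explicit. On the macroscopic scale it corrects a formula of Jana and Rani. For two complex matrices with correlation $\gamma\in[0,1]$ and zero pseudo-covariance, it shows that the LESs on scale $r$ decorrelate when $1-\gamma$ passes $r^2$ in the bulk, and when it passes $r$ at the edge.
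\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

This paper is about the joint spectral fluctuations of several non-Hermitian random matrices whose entries are correlated position by position. Jana and Rani \cite{JR} studied this model for two matrices with a fixed joint entry law and a fixed test function in $H^{2+\delta}$. They suggested that an extension to mesoscopic scales should be possible. The closest mesoscopic result is due to Bourgade, Cipolloni and Huang \cite{BCH}. They treat complex matrices in the bulk, for the coupling $X_t=e^{-t/2}X+\sqrt{1-e^{-t}}\,\widetilde X$ with an independent Ginibre matrix $\widetilde X$, and they found the covariance kernel for that coupling. Joint fluctuations of nested minors are studied in \cite{CEKminor}, and the decorrelation of strongly correlated Hermitian matrices in \cite{Kol}.

Let us recall the situation for one matrix. If $X$ has i.i.d.\ centered entries of variance $1/n$, its eigenvalues $\sigma_1,\dots,\sigma_n$ become uniformly distributed on the unit disc, with typical spacing $n^{-1/2}$. The sum $\sum_a f(\sigma_a)$ is a \textit{Linear Eigenvalue Statistic} (LES). It is called mesoscopic when $f$ lives on a scale $n^{-1/2}\ll r\ll1$. Macroscopic CLTs were proved for analytic $f$ in \cite{RS}, for the complex Ginibre ensemble in \cite{RV}, and for general entries and $f\in H^{2+\delta}$ in \cite{CES23,CES21}. The mesoscopic CLT in the bulk for complex entries is in \cite{CES24}. Cipolloni, Erd\H{o}s and Xu \cite[Section 2]{CEX} indicate, without giving a complete proof, how their two-resolvent law extends \cite{CES24} and \cite{BCH} to the edge. Recent results for one matrix also include hyperuniformity \cite{CEKhyp} and convergence to Gaussian multiplicative chaos \cite{CL}.

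Our main result is Theorem \ref{Thm:main}. It allows any coupling of the entries, for instance the resampling of a vanishing fraction of them, and real and complex matrices may occur together. It holds with a polynomial rate, uniformly in the coupling, in the scales $r\ge n^{-1/2+\delta}$ and in the locations of the test functions. We keep the assumptions of \cite{JR} on the individual matrices, in particular the existence of all moments. Our covariance disagrees with the one stated in \cite{JR}. An elementary example at the end of Section \ref{sec:main} shows that the latter needs a correction.

By Girko's formula, an LES is an integral of $\log|\det(X-z)|$. We regularize the determinant slightly above the scale of the smallest singular value. For Gaussian matrices, the regularized determinant is analyzed by the method of characteristics, as in \cite{HL,CES24,BCH}. We pass to general entries by a comparison, in which a sign symmetry removes the third order terms. This is a variant of the unmatched index argument of \cite{SX,CESX}.

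The regularization is removed by showing that the small singular values of $X-z$ and $X-w$ are almost uncorrelated. This reduction comes from \cite{CES23}, where the decorrelation is deduced from a singular vector overlap bound and Dyson Brownian motion. We use instead a loop equation for a ratio of two determinants, together with the maximum principle. That microscopic loop equations can determine local statistics is the theme of \cite{BH}. Here a single equation suffices, and it works up to the edge. No multi-resolvent local law is used as an input.

Section \ref{sec:main} contains the statements and Section \ref{sec:red} the inputs. In Section \ref{sec:les} the main theorem is deduced from two auxiliary theorems, which are proved in Sections \ref{sec:reg} and \ref{sec:small}.

\section{Notations}

The imaginary unit is $\iota$, and $p'=p/(p-1)$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on the fixed parameters, and $a\sim b$ if $a\lesssim b\lesssim a$. For a matrix $T$, we denote by $\|T\|$, $\|T\|_2$, $\|T\|_1$ the operator, Hilbert--Schmidt and trace norms, by $T^\tp$ the transpose, and by $\langle T\rangle$ the normalized trace. The projections of $\CC^{2n}$ onto the first and the last $n$ coordinates are $E_1$ and $E_2$.

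The Wirtinger derivatives with respect to a matrix entry $x_{ab}$ are $\partial_{ab}$ and $\bar\partial_{ab}$. All our functions are defined for complex matrices, so these derivatives make sense at real matrices too.

An event holds \textit{with high probability} if its complement has probability $\mathcal O(n^{-N})$ for every $N$. We write $Y\prec Y'$ or $Y=\Op(Y')$ if $|Y|\le n^\xi Y'$ with high probability for every $\xi>0$, uniformly in the parameters. We use this only for variables whose $L^q$ norms are polynomially bounded. Such bounds therefore pass to moments, and by Minkowski's inequality to integrals over the parameters.

\section{Main result}\label{sec:main}

\begin{cond}\label{cond}
Let $k$ be fixed and let $X^{(j)}=[x^{(j)}_{ab}]$, $1\le j\le k$, be $n\times n$ matrices. The vectors $(x^{(1)}_{ab},\dots,x^{(k)}_{ab})$, $1\le a,b\le n$, are i.i.d.\ copies of $n^{-1/2}(\chi^{(1)},\dots,\chi^{(k)})$, whose law may depend on $n$. For each $j$:
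\begin{enumerate}[(i)]
\item $\E\chi^{(j)}=0$ and $\E|\chi^{(j)}|^2=1$;
\item either $\chi^{(j)}$ is real, or $\E(\chi^{(j)})^2=0$;
\item $\E|\chi^{(j)}|^q\le C_q$ for all $q\ge1$, with $C_q$ independent of $n$.
\end{enumerate}
\end{cond}

The same matrix may be listed several times. The coupling enters the result only through
\begin{gather*}
\gamma_{ij}=\E\chi^{(i)}\overline{\chi^{(j)}},\qquad \rho_{ij}=\E\chi^{(i)}\chi^{(j)},\\
\kappa_{ij}=\E|\chi^{(i)}\chi^{(j)}|^2-1-|\gamma_{ij}|^2-|\rho_{ij}|^2 .
\end{gather*}

For $\ell\in[0,1/2]$ and $z\in\CC$, let $u_\ell(z)$ be the smallest positive root of
\begin{equation}\label{eq:ul}
(1-u)(1-|z|^2u)=\ell .
\end{equation}
Put $v_\ell(z)=\sqrt{u_\ell(1-|z|^2u_\ell)}$ and $\hat z_\ell=zu_\ell(z)$, and define
\begin{align*}
D_\ell(z,w;\gamma)&=\big|1-\gamma\,\overline{\hat z_\ell}\,\hat w_\ell\big|^2-|\gamma|^2v_\ell(z)^2v_\ell(w)^2,\\
\mathcal K^\ell_{ij}(z,w)&=-\log D_\ell(z,w;\gamma_{ij})-\log D_\ell(z,\bar w;\rho_{ij})+\kappa_{ij}v_\ell(z)^2v_\ell(w)^2 .
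\end{align*}
The main theorem involves only $\ell=0$, where
\[
\hat z_0=\frac{z}{\max\{1,|z|^2\}},\qquad v_0(z)^2=(1-|z|^2)_+ .
\]
With $\sigma^{(j)}_a$ denoting the eigenvalues of $X^{(j)}$, set
\begin{align*}
\mathcal L^{(j)}_n(f)&=\sum_{a=1}^nf(\sigma^{(j)}_a)-\E\sum_{a=1}^nf(\sigma^{(j)}_a),\\
C_{ij}(f,g)&=\frac1{16\pi^2}\iint\Delta f(z)\,\Delta g(w)\,\mathcal K^0_{ij}(z,w)\,\dd^2z\,\dd^2w .
\end{align*}

Fix $p\in(1,\infty)$, $\delta\in(0,1/2)$ and $C_0\ge1$. We call a real function $f\in W^{2,p}(\CC)$, which may depend on $n$, \textit{admissible} if it is supported in a disc of radius $r$ with
\begin{equation}\label{eq:adm}
n^{-1/2+\delta}\le r\le C_0,\qquad \|\Delta f\|_{L^p}\le C_0\,r^{-2/p'} .
\end{equation}
The basic example is $f(z)=g((z-z_0)/r)$, with $g$ fixed and $z_0\in\CC$ arbitrary.

\begin{Thm}[CLT for linear eigenvalue statistics]\label{Thm:main}
There is $c=c(p,\delta)>0$ with the following property. Assume Condition \ref{cond}. Let $f_1,\dots,f_k$ be admissible, each with its own disc, and put
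\[
\mathcal L=\sum_{j=1}^k\mathcal L_n^{(j)}(f_j),\qquad V=\sum_{i,j=1}^kC_{ij}(f_i,f_j).
\]
Then for every fixed $m\in\mathbb N$,
\begin{equation}\label{eq:main}
\big|\E e^{\iota\mathcal L}-e^{-V/2}\big|\lesssim n^{-c},\qquad
\big|\E\mathcal L^m-\mathbf 1_{\{m\text{ even}\}}(m-1)!!\,V^{m/2}\big|\lesssim n^{-c}.
\end{equation}
The implicit constants depend only on $k,p,\delta,m,C_0$ and $(C_q)$.
\end{Thm}

The proof has two parts. For $\ell>0$ let $\eta_\ell(z)=\ell/v_\ell(z)$, let $\eta_0=0$, and define
\[
U^{(j)}_\ell(z)=\log\det\big[(X^{(j)}-z)(X^{(j)}-z)^*+\eta_\ell(z)^2\big].
\]
Girko's formula reads
\begin{equation}\label{eq:girko}
\sum_af(\sigma_a^{(j)})=\frac1{4\pi}\int\Delta f\;U_\ell^{(j)}\,\dd^2z-\frac1{4\pi}\int\Delta f\;\big(U_\ell^{(j)}-U_0^{(j)}\big)\,\dd^2z .
\end{equation}
It extends from smooth to admissible $f$ because $W^{2,p}$ embeds in the continuous functions and $\log|\cdot|\in L^{p'}_{\rm loc}$. The next two theorems handle the two integrals. In both, $\tau_0$ is the constant from Theorem \ref{Thm:inputs} below.

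\begin{Thm}[CLT for regularized determinants]\label{Thm:reg}
Assume Condition \ref{cond}. Fix $\varepsilon\in(0,1/2)$ and let $\ell=n^{-1+\varepsilon}$. Let $\varphi_1,\dots,\varphi_k$ be real functions supported in $\{|z|\le1+\tau_0\}$, with $\|\varphi_j\|_{L^1}\lesssim1$. Put
\[
\Lambda=\sum_j\int\varphi_jU^{(j)}_\ell\,\dd^2z,\qquad V_\ell=\sum_{i,j}\iint\varphi_i(z)\varphi_j(w)\mathcal K_{ij}^\ell(z,w)\,\dd^2z\,\dd^2w .
\]
Then $\E e^{\iota(\Lambda-\E\Lambda)}=e^{-V_\ell/2}+\mathcal O(n^{-\varepsilon/3})$.
\end{Thm}

\begin{Thm}[Removal of the regularization]\label{Thm:small}
There is $\varepsilon_0(p,\delta)>0$ such that the following holds for fixed $\varepsilon\in(0,\varepsilon_0]$ and $\ell=n^{-1+\varepsilon}$. Let $X$ be one matrix as in Condition \ref{cond}. Let $S$ be the intersection of $\{|z|\le1+\tau_0/2\}$ with a disc of radius $r\in[n^{-1/2+\delta},C_0]$. Let $\varphi$ be real and supported in $S$, with $\|\varphi\|_{L^p}\lesssim r^{-2/p'}$. Then $\mathcal R=\int\varphi\,(U_\ell-U_0)\,\dd^2z$ satisfies
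\[
\E|\mathcal R-\E\mathcal R|\lesssim n^{-2\varepsilon},\qquad (\E|\mathcal R|^q)^{1/q}\lesssim n^{2\varepsilon}\quad\text{for every fixed }q\ge1.
\]
\end{Thm}

The uniformity of Theorem \ref{Thm:main} in the coupling lets us locate the transition to independence. For brevity we state this for two complex matrices.

\begin{cor}\label{cor:trans}
Let $k=2$, let all $\rho_{ij}$ vanish, and let $\gamma=\gamma_{12}\in[0,1]$. Fix $|z_0|\le1$ and real compactly supported $f,g\in W^{2,p}$. Let $r\to0$ with $r\ge n^{-1/2+\delta}$.
\begin{enumerate}[(i)]
\item If $|z_0|<1$, let $f_n(z)=f((z-z_0)/r)$, assume $(1-\gamma)/r^2\to\vartheta\in[0,\infty]$, and put
\[
\mathsf D_\vartheta(\zeta,\zeta')=|\zeta-\zeta'|^2+2\vartheta(1-|z_0|^2).
\]
\item If $|z_0|=1$, let $f_n(z)=f((1-z/z_0)/r)$, assume $(1-\gamma)/r\to\vartheta\in[0,\infty]$, and put
\[
\mathsf D_\vartheta(\zeta,\zeta')=(\vartheta+|\Re\zeta|+|\Re\zeta'|)^2+(\Im\zeta-\Im\zeta')^2-4(\Re\zeta)_+(\Re\zeta')_+ .
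\]
\end{enumerate}
Define $g_n$ in the same way. Then $(\mathcal L_n^{(1)}(f_n),\mathcal L^{(2)}_n(g_n))$ converges in distribution to a centered Gaussian vector with variances $\Sigma_0(f,f)$, $\Sigma_0(g,g)$ and covariance $\Sigma_\vartheta(f,g)$. Here $\Sigma_\infty=0$ and, for finite $\vartheta$,
\[
\Sigma_\vartheta(f,g)=-\frac1{16\pi^2}\iint\Delta f(\zeta)\Delta g(\zeta')\log\mathsf D_\vartheta(\zeta,\zeta')\,\dd^2\zeta\,\dd^2\zeta' .
\]
\end{cor}

We end the section with further consequences and comparisons.
\begin{enumerate}[(A)]
\item For a fixed entry law and fixed compactly supported $f_j\in W^{2,p}$, the vector $(\mathcal L_n^{(j)}(f_j))_j$ has a Gaussian limit. Complex test functions and coefficients are covered by listing each matrix twice. Since $H^{2+\delta}\subset W^{2,2}$, this includes the setting of \cite{JR}.

\item Take two jointly Gaussian complex matrices with $\rho_{ij}=0$ and real $\gamma=\gamma_{12}$. The variance stated in \cite[Theorem 3.2]{JR} is then an affine function of $\gamma$. However, $\Tr X^2=\sum_ax_{aa}^2+2\sum_{a<b}x_{ab}x_{ba}$. By the classical CLT, $\Tr(X^{(1)})^2+\Tr(X^{(2)})^2$ has a Gaussian limit of variance $4+4\gamma^2$. So that formula cannot hold for all $\gamma$. The discrepancy arises because \cite{JR} approximates a product of two correlated resolvents by the product of their limits. This keeps only the first term of the geometric series in \eqref{eq:riccati} below.

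\item For the Ornstein--Uhlenbeck coupling, the covariance in Corollary \ref{cor:trans}(i) is that of \cite[Theorem 2.3]{BCH}. The corollary shows that it does not depend on how the correlation is produced. For instance, resampling each entry of a complex matrix independently with probability $q$ gives $\gamma=1-q$. The transition occurs at about $n^2r^2$ resampled entries in the bulk, and at about $n^2r$ at the edge.

\item For $k=1$, Theorem \ref{Thm:main} gives a mesoscopic CLT at the edge in both symmetry classes, as anticipated in \cite[Section 2]{CEX}.
\end{enumerate}

\section{Primary reductions}\label{sec:red}

Let $X$ be one of the matrices, and let $\tau=\E\chi^2\in\{0,1\}$. For $z\in\CC$ and $\eta>0$ put
\[
A=X-z,\qquad Q=(AA^*+\eta^2)^{-1},\qquad\widetilde Q=(A^*A+\eta^2)^{-1},\qquad K=A^*Q=\widetilde QA^*,
\]
and $P=\eta^2Q$, $\widetilde P=\eta^2\widetilde Q$. Both $P$ and $\widetilde P$ lie between $0$ and $1$, increase with $\eta$, and have the same trace. The singular values of $A$ are $\lambda_1\le\dots\le\lambda_n$. The Hermitization and its resolvent are
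\[
H=\begin{pmatrix}0&A\\A^*&0\end{pmatrix},\qquad G=(H-\iota\eta)^{-1}=\begin{pmatrix}\iota\eta Q&K^*\\K&\iota\eta\widetilde Q\end{pmatrix}.
\]
We often use the Ward identity $\eta\,GG^*=\Im G$.

Let $v=v(z,\eta)$ be the positive solution of $v=(\eta+v)u$, where $u=((\eta+v)^2+|z|^2)^{-1}$. The deterministic approximation of $G$ is the block constant matrix
\begin{equation}\label{eq:M}
M=\begin{pmatrix}\iota v&-zu\\-\bar zu&\iota v\end{pmatrix}=\begin{pmatrix}-\iota(\eta+v)&-z\\-\bar z&-\iota(\eta+v)\end{pmatrix}^{-1}.
\end{equation}
One checks that $v^2+|z|^2u^2=u<1$ and $\eta v=(1-u)(1-|z|^2u)$. Thus $\eta_\ell(z)$ is the unique $\eta$ with $\eta v=\ell$, and there $(u,v)=(u_\ell,v_\ell)$. For $|z|\le2$ and $0<\ell\le1/2$, equation \eqref{eq:ul} gives
\begin{equation}\label{eq:basic}
u_\ell\gtrsim1,\qquad1-u_\ell\ge\ell,\qquad\ell\le\eta_\ell\lesssim\sqrt\ell .
\end{equation}
Write $\mu_z=|1-|z|^2|$. For $|z|\le2$ and $\eta\le1$ we have \cite[(3.10)]{CEX}
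\begin{equation}\label{eq:vsize}
v\sim\mu_z^{1/2}+\eta^{1/3}\quad\text{if }|z|\le1,\qquad v\sim\frac{\eta}{\mu_z+\eta^{2/3}}\quad\text{if }|z|>1 .
\end{equation}

We use three known results about a single matrix.

\begin{Thm}\label{Thm:inputs}
Let $X$ be as in Condition \ref{cond}.
\begin{enumerate}[(i)]
\item \textup{(Local law, \cite[Theorem 3.1]{CEX}.)} There is $\tau_0\in(0,1]$ such that, uniformly in $|z|\le1+\tau_0$ and $0<\eta\le n$,
\[
\max_{x,y}|G_{xy}-M_{xy}|\prec\sqrt{\frac v{n\eta}}+\frac1{n\eta},\qquad|\langle G\rangle-\iota v|\prec\frac1{n\eta}.
\]
\item \textup{(Spectral radius, \cite[Theorem 2.1 and Remark 2.2]{AEK}.)} For every fixed $\xi>0$, the spectral radius of $X$ is at most $1+\xi$ with high probability.
\item \textup{(Least singular value, \cite[Theorem 2.5]{TV}.)} For every $N$ there is $N'$ such that $\mathbb P(\lambda_1\le n^{-N'})\lesssim n^{-N}$, uniformly in $|z|\le2$.
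\end{enumerate}
\end{Thm}

The controlled second moment hypothesis of \cite{TV} holds uniformly under Condition \ref{cond}, by truncation and the fourth moment bound.

\begin{lemma}\label{lem:apriori}
Let $\phi(z)=|z|^2-1$ for $|z|\le1$, and $\phi(z)=\log|z|^2$ otherwise. For $|z|\le1+\tau_0$ and $n^{-1}\le\eta\le n$,
\[
\log\det(AA^*+\eta^2)=n\phi(z)+2n\int_0^\eta v(z,\eta')\,\dd\eta'+\Op(1).
\]
\end{lemma}

\begin{proof}
The function $-\log u-v^2$ has $\eta$-derivative $2v$ and tends to $\phi(z)$ as $\eta\downarrow0$. So the main term equals $-n(\log u+v^2)$. At $\eta=n$, both sides are $2n\log n+\Op(1)$. The $\eta$-derivative of the left side is $2n\Im\langle G\rangle=2nv+\Op(1/\eta)$. Integrating gives the claim.
\end{proof}

\begin{lemma}\label{lem:kernel}
For $|z|,|w|\le2$, $|\gamma|\le1$ and $0\le\ell\le1/2$, the functions $D_\ell=D_\ell(z,w;\gamma)$ satisfy
\[
\ell^2\le D_\ell\lesssim1,\qquad D_0\gtrsim(1-|\gamma|)^2+|z-e^{\iota\arg\gamma}w|^2,\qquad|D_\ell-D_0|\lesssim\ell+\sqrt{\ell D_0}.
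\]
\end{lemma}

\begin{proof}
After rotating $w$ we may assume $\gamma\in[0,1]$. Let $s_z=1-\gamma u_\ell(z)$, so that $s_z\ge\max\{\ell,1-\gamma\}$. From $v_\ell^2+|\hat z_\ell|^2=u_\ell$ we get
\begin{equation}\label{eq:sos}
D_\ell=\gamma|\hat z_\ell-\hat w_\ell|^2+s_zs_w+\gamma s_zv_\ell(w)^2+\gamma s_wv_\ell(z)^2 .
\end{equation}
This gives the first claim, and also $D_0\ge(1-\gamma)^2$ and $D_0\ge\gamma D_0(z,w;1)$. Direct inspection inside and outside the disc shows $D_0(z,w;1)\ge u_0(z)u_0(w)|z-w|^2$. The second claim follows.

By \eqref{eq:ul}, the difference $\epsilon_z=u_0(z)-u_\ell(z)\in[0,1]$ solves $\epsilon_z(\mu_z+|z|^2\epsilon_z)=\ell$. Hence $\epsilon_z^2\le\ell$ and $\epsilon_z\mu_z\le\ell$. In passing from $0$ to $\ell$, each of $\hat z$, $s_z$ and $v(z)^2$ changes by $\mathcal O(\epsilon_z)$. At $\ell=0$ we have
\[
s_w+v_0(w)^2\lesssim1-\gamma+\mu_w\lesssim\sqrt{D_0}+\mu_z,
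\]
and likewise with $z$ and $w$ exchanged. Inserting these bounds in \eqref{eq:sos} proves the last claim.
\end{proof}

We shall use cumulant expansions \cite{KKP} and Taylor expansions in one entry. Their remainders involve derivatives at matrices in which that entry has been changed. Since all moments are bounded and $\|G\|\le1/\eta$, only changes of size at most $n^{-1/2+\xi}$ matter. Suppose that $\max|G_{xy}|\le n^{1/10}$. By the resolvent identity, such a change moves the entries of $G$ by $\mathcal O(n^{-1/2+\xi}\max|G_{xy}|^2)$, and it increases $\max_x(GG^*)_{xx}$ by at most a bounded factor. Hence the derivative bounds given below also hold for the remainders.

\section{Central limit theorem for linear eigenvalue statistics}\label{sec:les}

\begin{proof}[Proof of Theorem \ref{Thm:main}]
Let $\psi$ be a smooth cutoff which equals $1$ on $\{|z|\le1+\tau_0/4\}$ and is supported in $\{|z|\le1+\tau_0/2\}$. An admissible $f$ is the Newtonian potential of $\Delta f$, so
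\[
\|f\|_{L^\infty}+\|\nabla f\|_{L^p}\lesssim\|\Delta f\|_{L^p}.
\]
Hence $\psi f$ is admissible, with a larger $C_0$. By Theorem \ref{Thm:inputs}(ii), all moments of $\mathcal L_n^{(j)}((1-\psi)f)$ are smaller than any power of $n$. Replacing $f_j$ by $\psi f_j$ does not change $V$, because $\mathcal K^0_{ij}$ is harmonic in each variable outside the closed unit disc. We may therefore assume that all $f_j$ are supported in $\{|z|\le1+\tau_0/2\}$.

Let $\varphi_j=\Delta f_j/(4\pi)$, so that $\|\varphi_j\|_{L^1}\lesssim1$. Take $\varepsilon=\min\{\varepsilon_0,\delta/2\}$. Formula \eqref{eq:girko} and Theorems \ref{Thm:reg} and \ref{Thm:small} give
\[
\E e^{\iota\mathcal L}=e^{-V_\ell/2}+\mathcal O(n^{-\varepsilon/3}).
\]
In particular, $V_\ell$ is bounded below.

Next we compare $V_\ell$ with $V$. Let $w'=e^{\iota\arg\gamma}w$. If $|z-w'|\ge n^{-1/2+\delta/2}$, Lemma \ref{lem:kernel} gives $|\log(D_\ell/D_0)|\lesssim n^{-\delta/4}$. Otherwise it gives $|\log(D_\ell/D_0)|\lesssim\log n+|\log|z-w'||$. By H\"older's inequality in $z$ and \eqref{eq:adm}, this second region contributes $\mathcal O(n^{-\delta/p'}\log n)$. Finally, $|v_\ell^2-v_0^2|\lesssim\sqrt\ell$. Thus $V_\ell-V$ is polynomially small. The same estimates give $|V|\lesssim\log n$.

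We apply this to $yf_1,\dots,yf_k$ with $y\in[-1,1]$. For a suitable $c=c(p,\delta)>0$, the function
\[
h(y)=\E e^{\iota y\mathcal L}-e^{-y^2V/2}
\]
is then $\mathcal O(n^{-2c})$ on $[-1,1]$. This proves the first bound in \eqref{eq:main}.

Lemma \ref{lem:apriori} and Theorem \ref{Thm:small}, used with arbitrarily small $\varepsilon$, show that each moment of $|\mathcal L|$ is at most $n^{o(1)}$. Hence $\|h^{(4m)}\|_\infty\le n^{o(1)}$ on $[-1,1]$. The Landau--Kolmogorov inequality gives
\[
|h^{(m)}(0)|\lesssim\|h\|_\infty^{3/4}\big(\|h\|_\infty+\|h^{(4m)}\|_\infty\big)^{1/4}\lesssim n^{-c},
\]
which is the second bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:trans}]
By Theorem \ref{Thm:main} it suffices to find the limits of $C_{ij}$. The variances correspond to $\gamma=1$. Since $\int\Delta f=0$ and $v_0^2$ is Lipschitz, the terms with $\kappa_{ij}$ tend to $0$. For the same reason, we may divide $D_0$ by any constant.

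If $\vartheta<\infty$, a Taylor expansion gives $D_0/r^2\to\mathsf D_\vartheta$ in the rescaled variables. By Lemma \ref{lem:kernel} and \eqref{eq:sos} we have $|\zeta-\zeta'|^2\lesssim D_0/r^2\lesssim1$ on the supports, so dominated convergence applies. If $\vartheta=\infty$, then \eqref{eq:sos} shows that $D_0(z,w;\gamma)/D_0(z_0,z_0;\gamma)\to1$ uniformly on the supports.
\end{proof}

\section{Central limit theorem for regularized determinants}\label{sec:reg}

In this section we prove Theorem \ref{Thm:reg}.

\subsection{Gaussian matrices}

Let $X_{\rm G}=(X^{(j)}_{\rm G})_j$ be the Gaussian family with the same $\gamma_{ij}$ and $\rho_{ij}$. Realize it as the value at time $1$ of a Brownian motion $(B^{(j)}(t))_j$ started at $0$.

A \textit{label} $\alpha=(j,z)$ refers to the matrix $B_\alpha=B^{(j)}$, the point $z_\alpha=z$ and the variable $\chi_\alpha=\chi^{(j)}$. We also allow the conjugate label $\bar\alpha$, for which all three are complex conjugated. Let $u_\alpha=u_\ell(z_\alpha)$, $v_\alpha=v_\ell(z_\alpha)$, $\hat z_\alpha=z_\alpha u_\alpha$, and
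\[
\theta_\alpha(t)=u_\alpha^{-1}-t,\qquad\eta_\alpha(t)=v_\alpha\theta_\alpha(t),\qquad0\le t\le1 .
\]
Let $G_\alpha(t)$ and $U_\alpha(t)$ be the resolvent and the regularized log-determinant of $B_\alpha(t)-z_\alpha$ at $\eta=\eta_\alpha(t)$. Then $\eta_\alpha(1)=\eta_\ell(z_\alpha)$ and $G_{\bar\alpha}=G_\alpha^\tp$. By \eqref{eq:M}, $G_\alpha(0)$ equals the matrix $M$ at $(z_\alpha,\eta_\ell(z_\alpha))$. By \eqref{eq:basic},
\[
\ell\le\theta_\alpha\lesssim1,\qquad v_\alpha\eta_\alpha\ge\ell,\qquad\int_0^1\frac{\dd t}{\theta_\alpha}\lesssim\log n .
\]

Let $W_\alpha$ be the Hermitization of $B_\alpha$. For two labels put $\gamma=\E\chi_\alpha\overline{\chi_\beta}$ and $\rho=\E\chi_\alpha\chi_\beta$. Then
\begin{equation}\label{eq:ito}
n\,\dd W_\alpha\,T\,\dd W_\beta=\big[\gamma\Tr(TE_2)E_1+\bar\gamma\Tr(TE_1)E_2+\rho E_1T^\tp E_2+\bar\rho E_2T^\tp E_1\big]\dd t .
\end{equation}
The quadratic variation of $\Tr(T\dd W_\alpha)$ has rate $\mathcal O(\|T\|_2^2/n)$. Define the $2\times2$ matrices
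\[
Y^{\alpha\beta}=\Big[\frac1n\Tr(E_xG_\alpha E_yG_\beta)\Big]_{x,y=1,2},\qquad\Gamma^{\alpha\beta}=\begin{pmatrix}0&\gamma\\\bar\gamma&0\end{pmatrix}.
\]
Let $\mathfrak e_\alpha=\langle G_\alpha\rangle-\iota v_\alpha$, and let $N_\alpha$ be the real martingale $\int\Tr(G_\alpha\dd W_\alpha)$. Since $\Tr GE_1=\Tr GE_2=n\langle G\rangle$, It\^o's formula gives
\begin{align}
\dd G_\alpha&=-G_\alpha\,\dd W_\alpha\,G_\alpha+G_\alpha\Big[\mathfrak e_\alpha+\frac{\E\chi_\alpha^2}n\big(E_1G_\alpha^\tp E_2+E_2G_\alpha^\tp E_1\big)\Big]G_\alpha\,\dd t,\label{eq:dG}\\
\dd U_\alpha&=\dd N_\alpha-\Big[nv_\alpha^2+n\mathfrak e_\alpha^2+\tfrac12\Tr\Gamma^{\alpha\bar\alpha}Y^{\alpha\bar\alpha}\Big]\dd t,\label{eq:dU}\\
\dd[N_\alpha,N_\beta]&=\big[\Tr\Gamma^{\alpha\beta}Y^{\alpha\beta}+\Tr\Gamma^{\alpha\bar\beta}Y^{\alpha\bar\beta}\big]\dd t.\label{eq:dN}
\end{align}

\begin{lemma}\label{lem:flow}
Uniformly in the labels,
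\[
\sup_{t\le1}\,n\eta_\alpha(t)|\mathfrak e_\alpha(t)|\prec1,\qquad\int_0^1\Tr\Gamma^{\alpha\beta}Y^{\alpha\beta}\,\dd t=-\log D_\ell(z_\alpha,z_\beta;\gamma)+\Op(n^{-\varepsilon}).
\]
\end{lemma}

\begin{proof}
We use the following fact twice. Let $\varpi>0$ be deterministic and increasing, with $\varpi(1)/\varpi(0)\le n^C$. If a continuous martingale $\mathcal M$, started at $0$, has quadratic variation rate $\mathcal O(\varpi^2/\theta_\alpha)$, then $\sup_t|\mathcal M(t)|/\varpi(t)\prec1$. This follows from the exponential martingale inequality on $\mathcal O(\log n)$ intervals, on each of which $\varpi$ at most doubles.

\textbf{Estimate of $\mathfrak e_\alpha$:} Drop the label and fix $0<\xi<\varepsilon/10$. Stop the process when $|\mathfrak e|$ reaches $n^\xi/(n\eta)$. Until then, the Ward identity gives
\begin{equation}\label{eq:ward}
\langle GG^*\rangle\le(1+n^{\xi-\varepsilon})/\theta .
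\end{equation}
Take the normalized trace of \eqref{eq:dG}. The martingale has rate $\mathcal O((n\eta)^{-2}\theta^{-1})$, and the term with $G^\tp$ is $\mathcal O((n\eta\theta)^{-1})$. So with high probability, up to the stopping time,
\[
|\mathfrak e(t)|\le\frac{n^{\xi/2}}{n\eta(t)}+\int_0^t\frac{1+n^{\xi-\varepsilon}}{\theta(s)}|\mathfrak e(s)|\,\dd s .
\]
The Gronwall factor from $s$ to $t$ is at most $2\theta(s)/\theta(t)=2\eta(s)/\eta(t)$. Hence $|\mathfrak e(t)|\lesssim n^{\xi/2}\log n/(n\eta(t))$, and the process is not stopped.

\textbf{Estimate of $Y=Y^{\alpha\beta}$:} We work up to the stopping times just defined for $\alpha$ and $\beta$. The claim is symmetric in the labels, so assume $\theta_\alpha\le\theta_\beta$. Put
\[
l(t)=\ell\,\frac{\theta_\beta(t)}{\theta_\beta(1)},\qquad\varpi=\frac1{nl\sqrt{\theta_\alpha\theta_\beta}} .
\]
Then $\eta_\beta^2=l\theta_\beta$ and $\eta_\alpha^2\ge l\theta_\alpha$. By \eqref{eq:ito} and \eqref{eq:dG},
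\[
\dd Y=Y\Gamma Y\,\dd t+\mathcal E\,\dd t+\dd\mathcal M .
\]
Here $\mathcal M$ is a martingale, and $\mathcal E$ collects the drifts in \eqref{eq:dG} and the terms with $\rho,\bar\rho$ in \eqref{eq:ito}.

In each trace in $\mathcal E$, bound one $G_\alpha$ and one $G_\beta$ in Hilbert--Schmidt norm by \eqref{eq:ward}, and the other factors in operator norm. This gives
\[
\|\mathcal E\|\lesssim\frac{n^\xi}{n\min\{\eta_\alpha,\eta_\beta\}^2\sqrt{\theta_\alpha\theta_\beta}}\le\frac{n^\xi\varpi}{\theta_\alpha}.
\]
The rate of $\mathcal M$ is at most a constant times
\[
n^{-3}\big(\|G_\alpha\|_2^2+\|G_\beta\|^2_2\big)\eta_\alpha^{-2}\eta_\beta^{-2}\lesssim\varpi^2/\theta_\alpha .
\]

The initial value is
\[
Y_0=\begin{pmatrix}-v_\alpha v_\beta&\hat z_\alpha\overline{\hat z_\beta}\\\overline{\hat z_\alpha}\hat z_\beta&-v_\alpha v_\beta\end{pmatrix},\qquad\|Y_0\|=v_\alpha v_\beta+|\hat z_\alpha\hat z_\beta|\le\sqrt{u_\alpha u_\beta}.
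\]
The solution of $\mathsf Y'=\mathsf Y\Gamma\mathsf Y$ with this initial value is
\begin{equation}\label{eq:riccati}
\mathsf Y(t)=Y_0(1-t\Gamma Y_0)^{-1}=\sum_{m\ge0}t^mY_0(\Gamma Y_0)^m .
\end{equation}
Thus $\|\mathsf Y\|\le1/\bar\theta$, where $\bar\theta(t)=(u_\alpha u_\beta)^{-1/2}-t$. Note that $\bar\theta\sim\theta_\beta$, because $u_\beta^{-1/2}-t\le\bar\theta\le\theta_\beta$ and $u_\beta\gtrsim1$. Since $\det(1-t\Gamma Y_0)=D_\ell(z_\alpha,z_\beta;t\gamma)>0$, we have
\[
\int_0^1\Tr\Gamma\mathsf Y\,\dd t=-\log D_\ell(z_\alpha,z_\beta;\gamma).
\]

It remains to bound $b=\|Y-\mathsf Y\|$. With high probability, for all $t$,
\[
b(t)\le n^{2\xi}\varpi(t)+\int_0^t\big(2/\bar\theta+b\big)b\,\dd s .
\]
As long as $\int_0^tb\le1$, the Gronwall factor from $s$ to $t$ is at most $3\bar\theta(s)^2/\bar\theta(t)^2$. The function $\varpi\theta_\beta^2$ is a constant multiple of $\sqrt{\theta_\beta/\theta_\alpha}$, so it is increasing. Hence $\varpi(s)\bar\theta(s)^2/\bar\theta(t)^2\lesssim\varpi(t)$, and $b(t)\lesssim n^{2\xi}\varpi(t)\log n$. Since $\int_0^1\varpi\lesssim n^{-\varepsilon}\log n$, the integral of $b$ never reaches $1$. As $\xi$ is arbitrary, $\int_0^1b\prec n^{-\varepsilon}$.
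\end{proof}

The lemma gives $n\int_0^1|\mathfrak e_\alpha|^2\dd t\prec1/(n\ell)=n^{-\varepsilon}$. By \eqref{eq:dU}, $U_\alpha(1)-N_\alpha(1)$ is therefore deterministic up to $\Op(n^{-\varepsilon})$. Let $N=\sum_j\int\varphi_j(z)N_{(j,z)}\,\dd^2z$, and let $V_{\rm G}$ be $V_\ell$ without the terms with $\kappa_{ij}$. Using \eqref{eq:dN}, we obtain
\[
\Lambda(X_{\rm G})-\E\Lambda(X_{\rm G})=N(1)+\Op(n^{-\varepsilon}),\qquad[N](1)=V_{\rm G}+\Op(n^{-\varepsilon}).
\]
Stop $N$ when $[N]$ reaches $V_{\rm G}+n^{-\varepsilon/2}$, which with high probability does not happen. For the stopped process,
\[
\E\big[e^{\iota N(1)}e^{([N](1)-V_{\rm G})/2}\big]=e^{-V_{\rm G}/2}.
\]
The second factor is at most $2$, and it equals $1+\mathcal O(n^{-\varepsilon/2})$ with high probability. Hence
\begin{equation}\label{eq:gauss}
\E e^{\iota(\Lambda(X_{\rm G})-\E\Lambda(X_{\rm G}))}=e^{-V_{\rm G}/2}+\mathcal O(n^{-\varepsilon/2}).
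\end{equation}

\subsection{General entries}

Let $X_t=\sqrt t\,X+\sqrt{1-t}\,X_{\rm G}$, where $X=(X^{(j)})_j$ and $X_{\rm G}$ are independent. This family satisfies Condition \ref{cond} uniformly in $t$. With $\Psi=n^{-\varepsilon/2}$, the local law at $\eta_\ell(z)\ge\ell$ gives
\begin{equation}\label{eq:entry}
\max_{x,y}|G_{xy}-M_{xy}|\prec\Psi .
\end{equation}

Call the pair of indices $\{a,a+n\}$ the \textit{site} $a$. The matrix $M$ vanishes between different sites. Any derivative of $U_\ell^{(j)}(z)$ in the matrix entries is a sum of products of entries of $G$. Each differentiation in position $(a,b)$ adds to such a product one index from site $a$ and one from site $b$.

Let $F$ be $\Lambda$ or $e^{\iota\Lambda}$. All derivatives of $F$ of fixed positive order are $\Op(1)$. Define
\[
\mathcal C_m^{ab}=\frac1{m!}\sum\kappa(\zeta_1,\dots,\zeta_m)\,\partial_{\zeta_1}\cdots\partial_{\zeta_m}.
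\]
Here $\kappa$ is the joint cumulant, each $\zeta_i$ runs over the $2k$ symbols $\chi^{(j)},\overline{\chi^{(j)}}$, and $\partial_{\zeta_i}$ is the corresponding Wirtinger derivative in position $(a,b)$. The second order terms cancel in the cumulant expansion, and
\begin{equation}\label{eq:interp}
\frac{\dd}{\dd t}\E F(X_t)=\sum_{a,b}\E\Big[\frac{3\sqrt t}{2n^{3/2}}\,\mathcal C_3^{ab}F(X_t)+\frac{2t}{n^2}\,\mathcal C_4^{ab}F(X_t)\Big]+\Op(n^{-1/2}).
\end{equation}
The terms with $a=b$ contribute $\Op(n^{-1/2})$. From now on $a\ne b$.

\textbf{Third order terms:} Let $T=\mathcal C_3^{ab}F$. Let $J$ be the diagonal matrix with $-1$ in position $a$ and $1$ elsewhere. Conjugating all $k$ matrices by $J$ preserves $F$, so it changes the sign of $T$. Let $X'$ be obtained from $X_t$ by replacing the off-diagonal entry vectors in row $a$ and column $a$ by independent Gaussian vectors with the same covariance. The law of $X'$ is invariant under this conjugation, so $\E T(X')=0$.

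We make these $2n-2$ replacements one at a time. First we check that \eqref{eq:entry} holds for all intermediate matrices. Let $G_{\mathbf{aa}}$ and $M_{\mathbf{aa}}$ be the $2\times2$ blocks at site $a$, and note that $M_{\mathbf{aa}}M_{\mathbf{aa}}^*=u_\ell\sim1$. The resolvent with site $a$ removed is
\begin{equation}\label{eq:minor}
G^{[a]}_{xy}=G_{xy}-G_{x\mathbf a}G_{\mathbf{aa}}^{-1}G_{\mathbf ay}.
\end{equation}
It is the same for all intermediate matrices. Evaluating \eqref{eq:minor} at $X_t$ shows that it satisfies \eqref{eq:entry}.

Let $h$ be the $(2n-2)\times2$ block of $H$ joining the other sites to site $a$. It is independent of $G^{[a]}$. The usual moment bounds for linear and quadratic forms in independent variables give $h^*G^{[a]}h=\iota v+\Op(\Psi)$, and they show that the entries of $h^*G^{[a]}$ and $G^{[a]}h$ are $\Op(\Psi)$. The Schur complement formula and \eqref{eq:M} now give \eqref{eq:entry} for the entries that meet site $a$. Formula \eqref{eq:minor} gives it for the others.

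Two moments match, so each replacement changes $\E T$ by at most $n^{-3/2}$ times a bound on the third derivatives of $T$ in the replaced position. For the positions $(a,b)$ and $(b,a)$ these derivatives are $\Op(1)$. For any other position, each product of resolvent entries contains exactly three indices from site $b$. One of its factors then joins two different sites, so the product is $\Op(\Psi)$. Therefore $|\E T(X_t)|\prec n^{-1/2}\Psi$, and the third order terms in \eqref{eq:interp} sum to $\Op(\Psi)$.

\textbf{Fourth order terms:} Adding $x$ to the entry $(a,b)$ multiplies the determinant by
\[
\det\big(1+G(x\,e_ae_{b+n}^\tp+\bar x\,e_{b+n}e_a^\tp)\big).
\]
When $G$ is replaced by $M$, this becomes $1+v_\ell^2|x|^2$. Let $x_1,\dots,x_k$ be the increments in position $(a,b)$. Up to errors $\Op(\Psi)$ in the coefficients, the fourth order Taylor polynomial of the increment of $\Lambda$ is thus
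\[
\sum_j\big(\mathsf a_j|x_j|^2-\tfrac12\mathsf b_j|x_j|^4\big),\qquad\mathsf a_j=\int\varphi_jv_\ell^2\,\dd^2z,\quad\mathsf b_j=\int\varphi_jv_\ell^4\,\dd^2z .
\]
The operator $\mathcal C_4^{ab}$ maps $|x_i|^2|x_j|^2$ to $\kappa_{ij}$. Put $\mathsf m=-\frac12\sum_j\kappa_{jj}\mathsf b_j$, and note that $\sum_{i,j}\kappa_{ij}\mathsf a_i\mathsf a_j=V_\ell-V_{\rm G}$. Both quantities are bounded. Equation \eqref{eq:interp} becomes
\begin{align*}
\frac{\dd}{\dd t}\E\Lambda(X_t)&=2t\,\mathsf m+\Op(\Psi),\\
\frac{\dd}{\dd t}\E e^{\iota\Lambda(X_t)}&=2t\Big(\iota\mathsf m-\frac{V_\ell-V_{\rm G}}2\Big)\E e^{\iota\Lambda(X_t)}+\Op(\Psi).
\end{align*}
Integrating over $[0,1]$ and using \eqref{eq:gauss} proves Theorem \ref{Thm:reg}.\qed

\section{Decorrelation of the small singular values}\label{sec:small}

In this section we prove Theorem \ref{Thm:small}. We write $Y\lessapprox Y'$ or $Y=\Oa(Y')$ if $|Y|\le n^{C\varepsilon}Y'$ with high probability, where $C$ depends only on $p$. Only finitely many such constants $C$ occur. We choose $\varepsilon_0$ so small that $C\varepsilon_0\le\delta/1000$ for all of them. A subscript, as in $P_z$, indicates the point at which a matrix is evaluated.

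\subsection{Scales and a priori bounds}

Put $d=rn^{-4p'\varepsilon}$. By H\"older's inequality,
\begin{equation}\label{eq:exc}
\int_{\Omega}|\varphi|\,\dd^2z\lesssim n^{-4\varepsilon}\qquad\text{for every set $\Omega$ of area }\mathcal O(rd).
\end{equation}
Apart from such a set, $S$ is the union of
\[
S_{\rm in}=S\cap\{|z|\le1-d\}\qquad\text{and}\qquad S_{\rm out}=S\cap\{|z|\ge1+d\}.
\]
We treat these two sets separately. Let $S'$ be one of them, assumed nonempty, and let $\mu=\sup_{S'}\mu_z\ge d$. Within distance $d/2$ of $S'$ we have $\mu d/r\lesssim\mu_z\lesssim\mu$. Define the microscopic scale $\eta_*$ and the rescaled variable $t=t(z,\eta)$ by
\begin{align*}
\eta_*^2&=1/(n^2\mu),&t&=n^2\mu_z\eta^2&&\text{if }S'=S_{\rm in},\\
\eta_*^2&=\mu/n,&t&=n\eta^2/\mu_z&&\text{if }S'=S_{\rm out}.
\end{align*}
In both cases $\eta_*^{2/3}/\mu=(n\mu^2)^{-1/3}\le n^{-\delta/3}$ and $n^{-1}\lesssim\eta_*\lesssim n^{-1/2}$. Let
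\[
\eta_\pm=n^{\pm(4p'+100)\varepsilon}\eta_*,\qquad I=[\eta_-,\eta_+],\qquad t_\pm=n^{\pm100\varepsilon}.
\]
Every $t\in[t_-,t_+]$ corresponds to some $\eta\in I$. For $\eta\in I$, \eqref{eq:vsize} gives $n\eta v\sim\sqrt t$ inside the disc and $n\eta v\sim t$ outside. In particular, $\eta_\ell(z)$ corresponds to a value $t_\ell(z)$ with $1\le t_\ell(z)\lesssim n^{2\varepsilon}$.

For $\eta\in I$, and for $z$ or $\bar z$ in $S'$, the local law gives
\begin{equation}\label{eq:ap}
\Tr P\lessapprox1,\qquad|G_{xy}|\lessapprox1,\qquad\eta^2(GG^*)_{xx}\lessapprox1/n .
\end{equation}
It also gives, with high probability,
\begin{equation}\label{eq:TrP}
\Tr P\le2n^\varepsilon\qquad\text{for all }\eta\le\eta_\ell(z).
\end{equation}

The derivatives that we need are
\begin{equation}\label{eq:der}
\begin{aligned}
\partial_{ab}P&=-Pe_ae_b^\tp K,&\qquad\bar\partial_{ab}P&=-K^*e_be_a^\tp P,\\
\partial_{ab}K&=-Ke_ae_b^\tp K,&\bar\partial_{ab}K&=\widetilde Pe_be_a^\tp Q .
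\end{aligned}
\end{equation}
We use the cumulant expansion in the form
\begin{equation}\label{eq:ibp}
\E\,\bar x_{ab}F=\frac1n\E\big[\partial_{ab}F+\tau\bar\partial_{ab}F\big]+\Oa(n^{-3/2}\mathcal N),
\end{equation}
together with its complex conjugate. Here the second derivatives of $F$ in position $(a,b)$ are assumed to be $\Oa(\mathcal N)$. In the terms with $\tau$ the matrix $X$ is real, so $\overline{P_z}=P_{\bar z}$ and $\overline{K_z}=K_{\bar z}$ there.

The following bounds control the remainders. At a common $\eta\in I$, let $G_1,G_2$ be among $G_z,G_w$ and their adjoints, and let $T$ be a deterministic contraction. By \eqref{eq:ap} and Cauchy--Schwarz, the entries of $\eta^2G_1TG_2$ are $\Oa(1/n)$. A derivative of such an entry is a sum of entries of the same kind, each multiplied by a resolvent entry. Hence the entries of $P_z$ and $P_wP_z$, and their first two derivatives, are $\Oa(1/n)$. Likewise, the first two derivatives of $\Tr P=\eta\Tr G/(2\iota)$ are $\Oa(1)$.

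Define
\[
\omega=\omega(z,\eta)=\frac1n\Tr K+\overline{\hat z_0}.
\]
The local law does not estimate $\omega$ accurately enough for our purpose. Subharmonicity improves the estimate for most $z$.

\begin{lemma}\label{lem:sub}
For all $z\in S'$ outside a deterministic set of area $\mathcal O(rd)$, and all $\eta\in I$,
\[
\E|\omega|+\frac1n\E\|P^{1/2}K\|_2\lessapprox n^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $U_+(z)=\log\det(AA^*+\eta_+^2)$ and $\omega_+=\omega(z,\eta_+)$. By \eqref{eq:der},
\[
\partial_z(U_+-n\phi)=-n\omega_+,\qquad\Delta U_+=4\eta_+^{-2}\Tr P(\eta_+)\widetilde P(\eta_+)\ge0 .
\]
If $h$ is subharmonic on a disc $\mathbf B_{2s}$ of radius $2s$, and $\mathbf B_s$ is the concentric disc of radius $s$, then
\[
s^2\int_{\mathbf B_s}\Delta h+s\int_{\mathbf B_s}|\nabla h|\lesssim\int_{\mathbf B_{2s}}|h| .
\]
Indeed, testing $\Delta h$ against a cutoff bounds its mass on $\mathbf B_{3s/2}$. On that disc, $h$ is the potential of this mass plus a harmonic function, and the gradient bound follows.

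Apply this with $s=n^{-1/2}$, a center $z_1\in S'$, and $h=U_+-n\phi+n|z-z_1|^2$. We have $\Delta h\ge\Delta U_+$, and $\E|h|\lessapprox1$ by Lemma \ref{lem:apriori}. Thus
\[
\int_{\mathbf B_s}\E\big[\Delta U_++n^{3/2}|\omega_+|\big]\,\dd^2z\lessapprox1 .
\]
Cover $S'$ by $\mathcal O(nr^2)$ such discs and use Markov's inequality. Outside a set of area $\mathcal O(rd)$ we get $\E\Delta U_+\lessapprox n$ and $\E|\omega_+|\lessapprox n^{-1/2}$.

Now let $\eta\in I$. Since $KK^*\le\widetilde Q$ and $P,\widetilde P$ increase with $\eta$,
\[
\|P^{1/2}K\|_2^2\le\eta^{-2}\Tr P\widetilde P\lessapprox\Delta U_+ .
\]
Moreover,
\[
|\eta\,\partial_\eta\omega|=\frac2n|\Tr PK|\le\frac2n(\Tr P)^{1/2}\|P^{1/2}K\|_2 .
\]
Integrating from $\eta_+$ finishes the proof.
\end{proof}

Call $z\in S'$ \textit{good} if it lies outside this exceptional set and $|\Im z|\ge d$. The remaining points have area $\mathcal O(rd)$.

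Let $z$ be good, let $w$ or $\bar w$ lie in $S'$, and suppose that $w=z$ or $|z-w|\ge d$. We claim that, at a common $\eta\in I$ and for any random contraction $T$,
\begin{equation}\label{eq:PK}
\frac1n\E|\Tr P_zK_wT|\lessapprox n^{-1/2}.
\end{equation}
The trace is at most $(\Tr P_z)^{1/2}\|P_z^{1/2}K_w\|_2$. For $w=z$ we apply Lemma \ref{lem:sub}. Otherwise we use $A_z-A_w=w-z$, which gives
\[
(w-z)P_z^{1/2}\widetilde Q_w^{1/2}=\big(Q_z^{1/2}A_z\big)\widetilde P_w^{1/2}-P_z^{1/2}\big(A_w\widetilde Q_w^{1/2}\big).
\]
The matrices in parentheses on the right are contractions. Hence
\[
\|P_z^{1/2}K_w\|_2\le\|P_z^{1/2}\widetilde Q_w^{1/2}\|_2\lessapprox1/d\le\sqrt n,
\]
and \eqref{eq:PK} follows.

\subsection{Outside the disc}

\begin{lemma}\label{lem:out}
For good $z\in S_{\rm out}$ and $\eta\in I$, we have $\E(\Tr P-t)^2\lessapprox n^{-\delta}$.
\end{lemma}

\begin{proof}
Let $\Phi=\Tr P-t$. Apply \eqref{eq:ibp} with $F=P_{ab}\Phi$ and $\mathcal N=1/n$, and sum over $a,b$. This gives
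\begin{multline*}
\E\,\Phi\Big[\Tr X^*P+\frac1n\Tr P\Tr K\Big]\\
=-\frac1n\E\big[\Tr P_zK_zP_z+\tau\Phi\Tr P_zK_{\bar z}+\tau\Tr P_zK_{\bar z}P_{\bar z}\big]+\Oa(n^{-1/2}).
\end{multline*}
The right side is $\Oa(n^{-1/2})$ by \eqref{eq:PK}. We have $\Tr X^*P=\eta^2\Tr K+\bar z\Tr P$ and $\frac1n\Tr K=\omega-1/z$. So the bracket on the left equals
\[
\frac{\mu_z}z\Phi+(n\eta^2+\Tr P)\,\omega .
\]
Lemma \ref{lem:sub} now gives $\mu_z\E\Phi^2\lessapprox n^{-1/2}$. Since $\mu_z\ge d$, the claim follows.
\end{proof}

\subsection{Inside the disc}

In this subsection $S'=S_{\rm in}$. We first need a bound on singular vector overlaps. Much stronger bounds are proved in \cite{CEX}, but the following one in expectation suffices and has a short proof.

\begin{lemma}\label{lem:overlap}
Let $z$ be good, and let $w$ or $\bar w$ lie in $S_{\rm in}$. Assume that $|z-w|\ge d$, and that either $\bar w=z$ or $|z-\bar w|\ge d$. Then for $\eta,\eta'\in I$,
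\[
\E\big\|Q_z(\eta)^{1/2}Q_w(\eta')^{1/2}\big\|_1\lessapprox n^{2-\delta/6}\mu .
\]
\end{lemma}

\begin{proof}
First evaluate all matrices at $\eta_+$. Apply \eqref{eq:ibp} with $F=(P_wP_z)_{ab}$ and $\mathcal N=1/n$, and sum over $a,b$. Use
\[
\Tr X^*P_wP_z=\eta_+^2\Tr P_zK_w+\bar w\Tr P_zP_w,\qquad\frac1n\Tr K_z=\omega-\bar z .
\]
The result is
\begin{multline*}
(\bar z-\bar w)\,\E\Tr P_zP_w=\E\Big[\omega\Tr P_zP_w+\Big(\eta_+^2+\frac1n\Tr P_w\Big)\Tr P_zK_w\Big]\\
+\frac\tau n\E\Tr P_z\big(K_{\bar w}P_w+K_{\bar z}P_{\bar w}\big)+\Oa(n^{-1/2}).
\end{multline*}
By Lemma \ref{lem:sub}, \eqref{eq:ap} and \eqref{eq:PK}, the right side is $\Oa(n^{-1/2})$. Hence $\E\Tr P_zP_w\lessapprox n^{-\delta}$. By monotonicity in $\eta$, the matrix $T=P_z(\eta)^{1/2}P_w(\eta')^{1/2}$ satisfies $\E\|T\|^2\lessapprox n^{-\delta}$.

To pass to the trace norm, apply the local law and \eqref{eq:vsize} at dyadic points $y\in[\eta_+,1]$. Since $n\eta_*^{4/3}\le1$, with high probability
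\[
\#\{i:\lambda_i\le y\}\le2\Tr P(y)\lesssim ny\big(\sqrt\mu+y^{1/3}\big)\lesssim(y/\eta_*)^{4/3}.
\]
The resulting bound on the count is trivial for $y\ge1$. So the $i$th largest eigenvalue of $P_z(\eta)$, and that of $P_w(\eta')$, is $\Oa(i^{-3/2})$. By Weyl's inequality for products, the $i$th largest singular value of $T$ is $\Oa(i^{-3/2})$ too. Therefore
\[
\|T\|_1\lessapprox\sum_i\min\{\|T\|,i^{-3/2}\}\lesssim\|T\|^{1/3}.
\]
Take expectations and divide by $\eta\eta'$.
\end{proof}

For good $z$ put $\nu_i=n^2\mu_z\lambda_i^2$. For $0\le s<t$ define
\[
Z(s,t)=\prod_{i=1}^n\frac{\nu_i+s}{\nu_i+t}\in[0,1],\qquad\mathcal D=t\,\partial_t^2-\frac s{t-s}(\partial_s+\partial_t),
\]
and let $Z(t,t)=1$. Call two good points $z,w$ \textit{separated} if $|z-w|\ge d$ and $|z-\bar w|\ge d$.

\begin{lemma}[Loop equation]\label{lem:loop}
Let $z$ be good. Let $\Phi=1$, or let $\Phi=\Tr P_w(\eta')-\E\Tr P_w(\eta')$ with $z,w$ separated and $\eta'\in I$. Then $F(s,t)=\E[Z(s,t)\Phi]$ satisfies
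\[
|\mathcal DF-F|\le n^{-\delta/7}\qquad\text{for }t\in[t_-,t_+],\ 0\le s<t .
\]
\end{lemma}

\begin{proof}
By continuity we may assume $s>0$. Let $K,Q,P$ be taken at the point $z$ and at the $\eta$ corresponding to $t$. Let $K'$ be the matrix $K$ at the $\eta$ corresponding to $s$. Then
\[
\partial_{ab}Z=Z(K'-K)_{ba},\qquad\bar\partial_{ab}Z=Z\big((K'-K)^*\big)_{ab}.
\]

Although $K'$ may be large, the first two derivatives of $Z$ in any position $(a,b)$ are $\Oa(1)$, uniformly in $s$. To see this, write $Z=\pi_s(x)/\pi_t(x)$, where $\pi_s,\pi_t$ are the two determinants as functions of the increment $x$ of that entry. They are polynomials of degree at most two in $\Re x$ and $\Im x$, and $0\le\pi_s\le\pi_t$. By \eqref{eq:ap}, $\pi_t(x)/\pi_t(0)\lessapprox1$ for $|x|\le1$. So all coefficients of $\pi_s/\pi_t(0)$ and $\pi_t/\pi_t(0)$ are $\Oa(1)$, which proves the claim.

We may thus apply the conjugate of \eqref{eq:ibp} to $K_{ba}Z\Phi$ with $\mathcal N=1$:
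\begin{equation}\label{eq:loop}
\E[Z\Phi\Tr XK]=\frac1n\sum_{a,b}\E(\bar\partial_{ab}+\tau\partial_{ab})(K_{ba}Z\Phi)+\Oa(n^{1/2}).
\end{equation}
Since $\Tr XK=n\mu_z-\Tr P+nz\omega$, Lemma \ref{lem:sub} shows that the left side is $n\mu_zF+\Oa(n^{1/2})$.

On the right side, \eqref{eq:der} gives the exact identity
\begin{equation}\label{eq:DZ}
\begin{aligned}
\sum_{a,b}\bar\partial_{ab}(K_{ba}Z)&=Z\big[\Tr\widetilde P\Tr Q+\Tr K(K'-K)^*\big]\\
&=n^2\mu_zZ\Big[t\Big(\sum_i\frac1{\nu_i+t}\Big)^2+\sum_i\frac t{(\nu_i+t)^2}-\sum_i\frac s{(\nu_i+s)(\nu_i+t)}\Big]\\
&=n^2\mu_z\,\mathcal DZ .
\end{aligned}
\end{equation}
The remaining terms of the sum in \eqref{eq:loop} are
\[
\tau\Phi Z\Tr K_z\big(K'_{\bar z}-2K_{\bar z}\big)^*,\qquad-Z\Tr K_zP_wK_w^*,\qquad-\tau Z\Tr K_zP_{\bar w}K_{\bar w}^* .
\]
The last two are absent when $\Phi=1$.

The matrix $K$ is a contraction times $Q^{1/2}$. The same holds for $ZK'$, because $Z\le(\nu_i+s)/(\nu_i+t)$ for each $i$. Each remaining term is therefore at most $3(1+|\Phi|)\|Q_z^{1/2}Q_{w'}^{1/2}\|_1$, with $w'=\bar z$, $w$ or $\bar w$. By Lemma \ref{lem:overlap}, these terms contribute $\Oa(n^{1-\delta/6}\mu)$ to \eqref{eq:loop}. Dividing by $n\mu_z\ge nd$, we obtain $|\mathcal DF-F|\lessapprox n^{-\delta/6}$.
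\end{proof}

\begin{lemma}\label{lem:in}
For good $z$ and $t\in[t_-,t_+]$, we have $\E(\Tr P_z)^2\le2t$. If $z,w$ are separated, and $\eta,\eta'$ correspond to $t\in[t_-,t_\ell(z)]$ and $t'\in[t_-,t_\ell(w)]$, then
\[
\big|\Cov\big(\Tr P_z(\eta),\Tr P_w(\eta')\big)\big|\lesssim n^{-23\varepsilon}.
\]
\end{lemma}

\begin{proof}
As $s\uparrow t$, we have $Z\to1$ and, by \eqref{eq:DZ}, $\mathcal DZ\to(\Tr P_z)^2/t$. Lemma \ref{lem:loop} with $\Phi=1$ gives the first claim.

Now take $\Phi=\Tr P_w(\eta')-\E\Tr P_w(\eta')$. By \eqref{eq:TrP}, $(\E\Phi^2)^{1/2}\le3n^\varepsilon$. The function $F$ is real and smooth on the trapezoid $\{0\le s\le t,\ t_-\le t\le t_+\}$. We control it on three sides:
\begin{itemize}
\item on $s=t$, we have $F=\E\Phi=0$;
\item on $t=t_+$, we have $|F|\le3n^\varepsilon$;
\item on $t=t_-$, we have $|F|=|\E(1-Z)\Phi|\le3n^\varepsilon\sqrt{2t_-}$, since $0\le1-Z\le\Tr P_z$.
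\end{itemize}
On these sides $|F|\le\mathcal B$, where
\[
\mathcal B(t)=n^{-\delta/7}+3n^\varepsilon\big(\sqrt{2t_-}+t/t_+\big).
\]
Note that $\mathcal D\mathcal B\le0$.

Suppose that $F-\mathcal B$ has a positive maximum. It is attained either in the interior, or on the side $s=0$, where $\mathcal D=t\partial_t^2$. In both cases $\mathcal D(F-\mathcal B)\le0$ at that point. But there Lemma \ref{lem:loop} gives
\[
\mathcal D(F-\mathcal B)\ge F-n^{-\delta/7}\ge F-\mathcal B>0,
\]
a contradiction. The same argument applies to $-F$. Hence $|F|\le\mathcal B$ everywhere, and so $|F|\lesssim n^{-49\varepsilon}$ for $t\le t_\ell(z)$.

For $y\in(0,1)$ we have
\[
Z((1-y)t,t)=\det(1-yP_z)=1-y\Tr P_z+\mathcal O\big(y^2(\Tr P_z)^2\big).
\]
Together with \eqref{eq:TrP}, this gives $|\E[\Phi\Tr P_z]|\lesssim n^{-49\varepsilon}/y+yn^{3\varepsilon}$. Choose $y=n^{-26\varepsilon}$.
\end{proof}

\subsection{Concluding the proof of Theorem \ref{Thm:small}}

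Write
\[
R(z)=U_\ell(z)-U_0(z)=\sum_i\log\big(1+\eta_\ell(z)^2/\lambda_i^2\big),
\]
and let $\Xi_z=\{\lambda_1>n^{-N'}\}$. Since $U_0(z)=\sum_a\log|z-\sigma_a|^2$, the local integrability of powers of the logarithm gives $r^{-2}\int_S\E R^m\,\dd^2z\lesssim n^{2m}$ for every fixed $m$. Given $q$, H\"older's inequality and Theorem \ref{Thm:inputs}(iii) allow us to fix $N'$ so that
\begin{equation}\label{eq:bad}
\E\Big(\int|\varphi|\,R\,\mathbf 1_{\Xi_z^c}\,\dd^2z\Big)^q\lesssim n^{-q}.
\end{equation}
On $\Xi_z$ we have, for all $\eta\le1$,
\begin{equation}\label{eq:logP}
\sum_i\log(1+\eta^2/\lambda_i^2)\lesssim\log n\cdot\Tr P(\eta).
\end{equation}
The bound \eqref{eq:TrP} holds on all of $S$. With \eqref{eq:bad} and \eqref{eq:logP}, it proves the moment bound on $\mathcal R$. With \eqref{eq:exc}, it also shows that the points of $S$ which are not good contribute $\mathcal O(n^{-3\varepsilon}\log n)$ to $\mathcal R$ in $L^1(\mathbb P)$.

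For good $z$ in $S'=S_{\rm in}$ or $S'=S_{\rm out}$, split $R=R_0+R_1$, where
\[
R_0=\int_0^{t_-}\Tr P\,\frac{\dd t}t,\qquad R_1=\int_{t_-}^{t_\ell(z)}\Tr P\,\frac{\dd t}t .
\]
At $t=t_-$, Lemma \ref{lem:out} or Lemma \ref{lem:in} gives $\E\Tr P\lesssim n^{-50\varepsilon}$. By \eqref{eq:bad} and \eqref{eq:logP}, the part $R_0$ contributes $\mathcal O(n^{-50\varepsilon}\log n)$ in $L^1(\mathbb P)$.

For separated $z,w\in S'$, the same two lemmas give
\[
|\Cov(R_1(z),R_1(w))|\lesssim n^{-23\varepsilon}\log^2n .
\]
For any good $z,w$, this covariance is $\mathcal O(n^{2\varepsilon}\log^2n)$ by \eqref{eq:TrP}. Given $z$, the good points $w$ not separated from it have area $\mathcal O(d^2)$. By H\"older's inequality, their $|\varphi|$-mass is $\mathcal O(n^{-8\varepsilon})$. Hence the integral of $\varphi R_1$ over the good points of $S'$ has variance $\mathcal O(n^{-6\varepsilon}\log^2n)$.

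Adding these contributions gives $\E|\mathcal R-\E\mathcal R|\lesssim n^{-3\varepsilon}\log n\lesssim n^{-2\varepsilon}$.\qed

\begin{thebibliography}{99}

\bibitem{AEK} J.~Alt, L.~Erd\H{o}s, T.~Kr\"uger. Spectral radius of random matrices with independent entries. \emph{Probab. Math. Phys.} 2 (2021).

\bibitem{BCH} P.~Bourgade, G.~Cipolloni, J.~Huang. Fluctuations for non-Hermitian dynamics. arXiv:2409.02902.

\bibitem{BH} P.~Bourgade, J.~Huang. Loop equations characterize random matrix statistics. arXiv:2607.07617.

\bibitem{CEKhyp} G.~Cipolloni, L.~Erd\H{o}s, O.~Kolupaiev. The eigenvalues of i.i.d.\ matrices are hyperuniform. arXiv:2602.17628.

\bibitem{CEKminor} G.~Cipolloni, L.~Erd\H{o}s, O.~Kolupaiev. The non-Hermitian minor process. arXiv:2605.21265.

\bibitem{CES21} G.~Cipolloni, L.~Erd\H{o}s, D.~Schr\"oder. Fluctuation around the circular law for random matrices with real entries. \emph{Electron. J. Probab.} 26 (2021).

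\bibitem{CES23} G.~Cipolloni, L.~Erd\H{o}s, D.~Schr\"oder. Central limit theorem for linear eigenvalue statistics of non-Hermitian random matrices. \emph{Comm. Pure Appl. Math.} 76 (2023).

\bibitem{CES24} G.~Cipolloni, L.~Erd\H{o}s, D.~Schr\"oder. Mesoscopic central limit theorem for non-Hermitian random matrices. \emph{Probab. Theory Related Fields} 188 (2024).

\bibitem{CESX} G.~Cipolloni, L.~Erd\H{o}s, D.~Schr\"oder, Y.~Xu. On the rightmost eigenvalue of non-Hermitian random matrices. \emph{Ann. Probab.} 51 (2023).

\bibitem{CEX} G.~Cipolloni, L.~Erd\H{o}s, Y.~Xu. Optimal decay of eigenvector overlap for non-Hermitian random matrices. arXiv:2411.16572.

\bibitem{CL} G.~Cipolloni, B.~Landon. Gaussian multiplicative chaos for i.i.d.\ matrices. arXiv:2605.29962.

\bibitem{HL} J.~Huang, B.~Landon. Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials. \emph{Probab. Theory Related Fields} 175 (2019).

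\bibitem{JR} I.~Jana, S.~Rani. CLT for LES of correlated non-Hermitian random matrices. arXiv:2503.22542.

\bibitem{KKP} A.~Khorunzhy, B.~Khoruzhenko, L.~Pastur. Asymptotic properties of large random matrices with independent entries. \emph{J. Math. Phys.} 37 (1996).

\bibitem{Kol} O.~Kolupaiev. Spectral independence of almost fully correlated random matrices. arXiv:2503.21472.

\bibitem{RS} B.~Rider, J.~W.~Silverstein. Gaussian fluctuations for non-Hermitian random matrix ensembles. \emph{Ann. Probab.} 34 (2006).

\bibitem{RV} B.~Rider, B.~Vir\'ag. The noise in the circular law and the Gaussian free field. \emph{Int. Math. Res. Not.} (2007).

\bibitem{SX} K.~Schnelli, Y.~Xu. Convergence rate to the Tracy--Widom laws for the largest eigenvalue of Wigner matrices. \emph{Comm. Math. Phys.} 393 (2022).

\bibitem{TV} T.~Tao, V.~Vu. Random matrices: the circular law. \emph{Commun. Contemp. Math.} 10 (2008).

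\end{thebibliography}

\end{document}
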